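# LEARNING A HIDDEN UNIFORM HYPERGRAPH WITH AN OPTIMAL NUMBER OF QUANTUM QUERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge-detecting query asks whether a set of vertices contains an edge of a hidden hypergraph on $\{1,\dots,n\}$. Chang, Fu and Shih (2018) learned an $r$-uniform hypergraph with $m$ edges in $mr\log n+(6e)^rm^{(r+1)/2}$ classical queries. We determine the bounded-error quantum query complexity of this problem up to an absolute constant factor. We prove that $O(m\sqrt r)$ queries suffice for every $n$, and that $\Omega(m\sqrt r)$ are necessary whenever $r\ge2$ and $n>rm$. We also treat hypergraphs in which no edge contains another and the edge sizes lie between fixed integers $2\le q\le r$. For $n>rm$, their quantum query complexity is $\Theta(m^{1+(r-q)/4})$. Only queries are counted, not running time.

*2020 Mathematics Subject Classification.* 68Q12, 68Q32, 05C65.

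*Key words and phrases.* graph learning, group testing, complex model, quantum query complexity, adversary bound.

## 1. Introduction

In a *graph learning problem*, an unknown member $H$ of a known class of graphs or hypergraphs on $[n]=\{1,\dots,n\}$ has to be recovered from *edge-detecting queries*

$$Q_H(W)=\begin{cases}1&\text{if } W\subseteq[n]\text{ contains an edge of }H,\\0&\text{otherwise.}\end{cases}$$

The problem goes back to work on the physical mapping of DNA [10]. For hypergraphs it is the complex model of group testing [14]. It is also the problem of learning a monotone DNF formula from membership queries [1].

We identify a hypergraph with its set of edges, and write $H[W]$ for the set of edges inside $W$. A set $W$ is *$H$-independent* if $Q_H(W)=0$. For $m\ge1$ and $1\le q\le r\le n$, let $\mathcal G(n,m,q,r)$ be the class of hypergraphs on $[n]$ with at most $m$ edges, all of size between $q$ and $r$, and with no edge containing another. The last condition is needed for the answers to determine $H$. The case $q=r$ is that of *$r$-uniform* hypergraphs.

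Angluin and Chen learned graphs in $O(m\log n)$ queries [5]. They learned $r$-uniform hypergraphs with high probability in $O(2^{4r}m\cdot\mathrm{poly}(r,\log n))$ queries [4]. Chang, Fu and Shih [8] gave a deterministic algorithm with $mr\log n+(6e)^rm^{(r+1)/2}$ queries. By counting, every classical algorithm needs $\Omega(mr\log n)$ queries when $n$ is large in terms of $m$ and $r$. For edge sizes between fixed $q\ge2$ and $r$, the classical exponent of $m$ is $1+(r-q)/2$; see [4], and [1] for further results.

A *quantum query* is the unitary map $|W,b\rangle\mapsto|W,b\oplus Q_H(W)\rangle$. A quantum algorithm may apply any operations not depending on $H$ between its queries, and it must output $H$ with probability at least $2/3$. For ordinary group testing, where $r=1$, Belovs [6] proved that $O(\sqrt m)$ queries suffice, matching a lower bound of Ambainis and Montanaro [3]. By complementation, his theorem also finds a single edge of size $r$ in $O(\sqrt r)$ queries. For graphs, Montanaro and Shao [12] obtained the bound $O(m\log(\sqrt m\log n)+\sqrt m\log n)$, and showed that arbitrary graphs need $\Omega(n^2)$ queries. We know of no published quantum algorithm specifically for several edges of size three or more.

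In this paper we show that the quantum query complexity of learning an $r$-uniform hypergraph with at most $m$ edges is

$$\Theta(m\sqrt r)\qquad\text{for all } r\ge2,\ m\ge1,\ n>rm,$$

with absolute constants (Theorems 2.3 and 3.5). Thus the dependence on $n$ disappears, the exponential dependence on $r$ in [4, 8] becomes $\sqrt r$, and no logarithmic factor remains. The upper bound holds for every $n$. As a bound on the expected number of queries, it also holds when $m$ is unknown (Corollary 3.6).

For $\mathcal G(n,m,q,r)$ with $q\ge2$, $n>rm$ and $d=r-q$, we prove the bounds

$$\Omega_d\big(m\sqrt r+m^{1+d/4}\big)\qquad\text{and}\qquad O_d\big(\sqrt r\,m^{1+d/4}\big)$$

in Theorems 2.4 and 4.2. Here the constants depend only on $d$. The two bounds agree when $r$ is fixed.

## 2. Lower bound

We begin with the lower bounds. Call $(G,\mathcal S)$ a *separated pair* if $G$ is a hypergraph, $\mathcal S$ is a nonempty family of $G$-independent $r$-sets, and the union of any two distinct members of $\mathcal S$ contains an edge of $G$. Pairs of this kind, built from disjoint cliques, underlie the classical lower bounds of [4, 5].

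**Lemma 2.1.** *Let $(G,\mathcal S)$ be a separated pair, $N=|\mathcal S|$ and $1\le t\le\lceil N/2\rceil$. If a class contains $G\cup X$ for every $X\subseteq\mathcal S$ with $|X|\le t$, then learning it requires $\Omega(\sqrt{tN})$ quantum queries.*

*Proof.* Write $\mathcal S=\{S_1,\dots,S_N\}$ and encode $X$ by $x\in\{0,1\}^N$. A set containing an edge of $G$ is answered 1. Any other set contains at most one $S_i$. It is answered $x_i$ if it contains $S_i$, and 0 if it contains none. So a query to $G\cup X$ can be simulated with $O(1)$ queries to $x$. Distinguishing strings of weight $t-1$ from strings of weight $t$ requires $\Omega(\sqrt{t(N-t+1)})$ quantum queries [2]. □

The next lemma supplies the factor $\sqrt r$. It uses a theorem of Pikhurko [13, Theorem 1.1]: for all $\ell>s\ge1$ there is an $s$-uniform hypergraph on $[\ell]$ with at most $\frac{6.239}{s+1}\binom{\ell}{s}$ edges in which every $(s+1)$-set contains an edge.

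**Lemma 2.2.** *For all $r\ge2$ and $M\ge1$ there is a separated pair $(G,\mathcal S)$ on at most $2rM$ vertices such that $G$ is $r$-uniform, $|G|\le M$ and $|\mathcal S|\ge rM/100$.*

*Proof.* The members of $G\cup\mathcal S$ may first be given any common size at most $r$, since we can then add the same new vertices to all of them.

*Case 1: $M\le4r$.* If $M=1$, take one edge $e$, a vertex $z\notin e$, and the $r$ sets $(e\setminus\{a\})\cup\{z\}$ with $a\in e$.

Otherwise put $k=\min(M,r)$ and $s=\lfloor r/(k-1)\rfloor$. Take disjoint $s$-sets $B_1,\dots,B_k$ with union $Y$, and a vertex $z\notin Y$. The edges of $G$ are the sets $Y\setminus B_i$, whose size $(k-1)s$ lies between $r/2$ and $r$. The members of $\mathcal S$ are

$$\big(Y\setminus(B_i\cup\{a\})\big)\cup\{z\},\qquad a\in B_1\cup\dots\cup B_{i-1}.$$

A set contains an edge exactly when the part of $Y$ that it misses lies within one block. Hence the members of $\mathcal S$ are independent. For distinct pairs $(i,a)$ and $(i',a')$, the part of $Y$ missed by both members is $B_i$ if $i=i'$, and is contained in $\{a'\}$ if $i<i'$. So the pair is separated. We have $|\mathcal S|=s\binom k2\ge kr/4\ge rM/16$, and there are $r+s+1\le2rM$ vertices after padding.

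*Case 2: $M>4r$ and $r<24$.* Let $G$ consist of two disjoint cliques of order $k=\lfloor\sqrt M\rfloor$, and let $\mathcal S$ consist of the pairs joining them. Then $|G|\le M$ and $|\mathcal S|=k^2\ge M/4\ge rM/100$. There are $2k+r-2\le 2rM$ vertices after padding.

*Case 3: $M>4r$ and $r\ge24$.* Put $s=\lfloor r/2\rfloor\ge12$ and $g(\ell)=\frac{6.239}{s+1}\binom\ell s$. Then $g(s+2)\le4s<M/2$. Choose the largest $\ell\ge s+2$ for which $g:=g(\ell)\le M/2$. Since

$$\frac{g(\ell+1)}{g(\ell)}=\frac{\ell+1}{\ell+1-s}\le\frac{s+3}{3}\le g,$$

we have $M/2<g^2$. Therefore $k=\lfloor M/(2g)\rfloor$ satisfies $M/(4g)\le k\le g$.

Let $F$ be Pikhurko's hypergraph on $[\ell]$, so that $|F|\le g\le\frac12\binom\ell s$. Take disjoint $s$-sets $B_1,\dots,B_k$ outside $[\ell]$ and put

$$G=\{f\cup B_i: f\in F,\ i\le k\}\cup\{B_i\cup B_{i'}:i<i'\le k\},$$

$$\mathcal S=\Big\{S\cup B_i:S\in\tbinom{[\ell]}{s}\setminus F,\ i\le k\Big\}.$$

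The members of $\mathcal S$ are non-edges of size $2s$, so they are independent. The union of two members with different blocks contains some $B_i\cup B_{i'}$. The union of two members with the same block $B_i$ has at least $s+1$ vertices in $[\ell]$, so it contains some $f\cup B_i$. Finally,

$$|G|\le gk+\frac{k^2}{2}\le M,\qquad|\mathcal S|\ge\frac k2\binom\ell s\ge\frac{M(s+1)}{8\cdot6.239}\ge\frac{rM}{100}.$$

Since $\ell\le\binom\ell s\le(s+1)g$, there are at most $\ell+ks+1\le2rM$ vertices. □

**Theorem 2.3.** *If $r\ge2$, $m\ge1$ and $n>rm$, then learning $\mathcal G(n,m,r,r)$ requires $\Omega(m\sqrt r)$ quantum queries.*

*Proof.* For $m=1$, identifying the edge $[r+1]\setminus\{a\}$ is unstructured search for $a$ among $r+1$ items, which requires $\Omega(\sqrt r)$ queries [2]. For $m\ge2$, take the pair of Lemma 2.2 with $M=\lfloor m/2\rfloor$. Apply Lemma 2.1 with $t=\min(M,\lceil|\mathcal S|/2\rceil)=\Omega(m)$. □

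**Theorem 2.4.** *If $2\le q\le r$, $d=r-q$ and $n>rm$, then learning $\mathcal G(n,m,q,r)$ requires $\Omega_d(m\sqrt r+m^{1+d/4})$ quantum queries.*

*Proof.* Theorem 2.3 gives the first term, and it also gives the second when $m<4(d+2)$. For larger $m$ we use the clique construction of Angluin and Chen [4, 5]. Take a set $C$ of size $q-2$ and $d+2$ blocks of size $k=\lfloor\sqrt{m/(d+2)}\rfloor$, all disjoint. An edge of $G$ consists of $C$ and two vertices of one block. A member of $\mathcal S$ consists of $C$ and one vertex of each block. This is a separated pair on at most $rm$ vertices, with $|G|\le m/2$ and $|\mathcal S|=k^{d+2}=\Omega_d(m^{1+d/2})$. Apply Lemma 2.1 with $t=\min(\lfloor m/2\rfloor,\lceil|\mathcal S|/2\rceil)=\Omega_d(m)$. □

## 3. Learning an r-uniform hypergraph

As in [6], we obtain the algorithm from a solution of the dual adversary bound. We use the following form of a theorem of Lee, Mittal, Reichardt, Špalek and Szegedy.

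**Lemma 3.1** ([11]). *Let $\mathcal G\subseteq\mathcal G(n,m,q,r)$. Suppose that vectors $u_{H,W},v_{H,W}$ in a real Hilbert space, indexed by $H\in\mathcal G$ and $W\subseteq[n]$, satisfy the following conditions.*

1. *$u_{H,W}=0$ if $Q_H(W)=1$, and $v_{H,W}=0$ if $Q_H(W)=0$.*
2. *$\sum_W\big(\langle u_{H,W},v_{H',W}\rangle+\langle u_{H',W},v_{H,W}\rangle\big)=1$ whenever $H\ne H'$.*
3. *$\sum_W\|u_{H,W}\|^2\le A$ and $\sum_W\|v_{H,W}\|^2\le B$ for every $H$, where $A,B>0$.*

*Then $\mathcal G$ can be learned with $O(\sqrt{AB})$ quantum queries.*

*Proof.* Let $X_W$ be the Gram matrix of the vectors $\alpha u_{H,W}+\alpha^{-1}v_{H,W}$, where $\alpha=(B/A)^{1/4}$. These matrices are positive semidefinite, and

$$\sum_{W:\,Q_H(W)\ne Q_{H'}(W)}X_W[H,H']=1\qquad(H\neq H').$$

By [11], any such family of matrices gives a bounded-error algorithm with $O(\max_H\sum_WX_W[H,H])$ queries; see also [6, Section 2]. Here the maximum is at most $2\sqrt{AB}$. □

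We first outline the construction of the vectors. In Step 1 we put weights on the $H$-independent sets so that every non-edge of size $r$ is covered with total weight exactly 1. This is an exact fractional version of the independent covering families of [4]. It expresses $|H'\setminus H|$ as a sum over queries that distinguish $H$ from $H'$.

In Step 2 we divide this sum by $|H\triangle H'|$, using the overlap between random subhypergraphs of $H$ and $H'$. The integral identity behind this is the one that Belovs [6] used for sets of defective items.

In Step 3 we bound the norms. The random subhypergraph $R$ is a coordinate shared by the two vectors. We may therefore multiply one vector and divide the other by any positive function of $R$ and $W$ without changing their inner product. A suitable function makes both norms free of logarithms.

For use in Section 4, we work inside a set $U\subseteq[n]$ and with edges of a size $j\ge1$, where $|U|\ge j$. For uniform hypergraphs one may take $U=[n]$ and $j=r$ throughout.

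Let $F$ be a hypergraph and let $W\subseteq U$ be $F$-independent. A vertex $w\in U\setminus W$ is *blocked* for $W$ if $W\cup\{w\}$ is not $F$-independent. Let $b_F(W)$ be the number of blocked vertices. Put

$$\phi_F(W)=\frac{b_F(W)}{|U\setminus W|}\quad\text{if }W\ne U,\qquad \phi_F(W)=1\quad\text{if }W=U.$$

If $W$ is not $F$-independent, put $\phi_F(W)=0$.

**Lemma 3.2.** *Let $T\subseteq U$ be $F$-independent and let $N=|U\setminus T|$. Add the vertices of $U\setminus T$ to $T$ in uniformly random order, giving a chain $T=W_0\subset\dots\subset W_N=U$. Let $W_\kappa$ be its last $F$-independent member. Then*

*(a) $\Pr(W_\kappa=W)=\phi_F(W)\big/\binom{N}{|W\setminus T|}$ for $T\subseteq W\subseteq U$;*

*(b) $\displaystyle\mathbb E\sum_{k=0}^{\kappa}\sqrt{\frac{1+b_F(W_k)}{(k+1)(N-k+1)}}\le\pi+3$.*

*Proof.* The chain passes through $W$ with probability $1/\binom N{|W\setminus T|}$. Given this, $W$ is its last independent member with probability $\phi_F(W)$. This proves (a). Writing $\phi_k=\phi_F(W_k)$, it also shows that $\mathbb E\sum_{k\le\kappa}\phi_k=1$.

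The $k$th term in (b) is at most

$$\frac1{\sqrt{(k+1)(N-k+1)}}+\sqrt{\frac{\phi_k}{k+1}}.$$

The first summands add up to at most $\int_0^{N+1}(x(N+1-x))^{-1/2}\,dx=\pi$.

A blocked vertex stays blocked for as long as the chain stays independent, so $\phi_0\le\dots\le\phi_\kappa$. Hence the indices $k\le\kappa$ with $(k+1)\phi_k\le1$ form an initial segment. If this segment has length $\ell\ge1$, then $\phi_k\le1/\ell$ on it, and its second summands add up to at most $\sum_{i=1}^{\ell}(i\ell)^{-1/2}\le2$. For every other index, $\sqrt{\phi_k/(k+1)}\le\phi_k$. These indices contribute at most 1 in expectation. □

From now on put $N=|U|-j$. Sums over $W$ run over the sets $W\subseteq U$ with $|W|\ge j$, and we write $k=|W|-j$. Define

$$\lambda(W)=\binom Nk^{-1},\qquad
\beta_F(W)=\begin{cases}\sqrt{\dfrac{1+b_F(W)}{(k+1)(N-k+1)}}&\text{if $W\ne U$ is $F$-independent,}\\[2ex] 1&\text{if $W=U$ is $F$-independent,}\\ 0&\text{otherwise.}\end{cases}$$

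For example, let $U=\{1,2,3,4\}$, $j=2$ and $F=\{\{1,2\},\{2,3\}\}$. The independent sets containing the non-edge $\{1,4\}$ are $\{1,4\}$ and $\{1,3,4\}$. Their weights $\lambda\phi_F$ are $1\cdot\frac12$ and $\frac12\cdot1$, which add up to 1. The first identity below is the general form of this, and it completes Step 1.

**Lemma 3.3.** *Let $\sum'$ denote a sum over the $F$-independent sets $W\ne U$.*

*(a) If $S\subseteq U$ is an $F$-independent $j$-set, then*

$$\sum_{W\supseteq S}\lambda(W)\phi_F(W)=1\qquad\text{and}\qquad\sum_{W\supseteq S}\lambda(W)\beta_F(W)\le8.$$

*(b) If $F$ is $j$-uniform, then $\sum'\lambda(W)\phi_F(W)^2/\beta_F(W)\le9j\,|F[U]|$.*

*(c) If every edge of $F$ has more than $j$ vertices, then $\sum'\lambda(W)\phi_F(W)^2/\beta_\emptyset(W)\le3\sum_{e\in F[U]}|e|$.*

*Proof.* Part (a) is Lemma 3.2 with $T=S$. The set $W=U$ adds at most 1 to the second sum, and $\pi+4<8$.

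For (b) and (c), write $b=b_F(W)$. Terms with $b=0$ vanish. Note that $b$ is at most the number of pairs $(e,w)$ with $e\in F[U]$ and $e\setminus W=\{w\}$.

(b) Since $1\le b\le N-k$, we have $(N-k+1)/(1+b)\le(N-k)/b$. Also $\binom N{k+1}=\binom Nk\frac{N-k}{k+1}$. Therefore

$$\frac{\lambda(W)\phi_F(W)^2}{\beta_F(W)}\le\lambda(W)\frac{b}{N-k}\sqrt{\frac{(k+1)b}{N-k}}=b\cdot\binom N{k+1}^{-1}\sqrt{\frac b{(k+1)(N-k)}}.$$

Replace the leading factor $b$ by a sum over pairs $(e,w)$, and fix one pair. Consider the random chain in the ground set $U\setminus\{w\}$ that starts at the independent set $e\setminus\{w\}$. It has $N$ steps. A set $W$ with $e\setminus W=\{w\}$ occurs in it at position $i=k+1$, with probability $\binom Ni^{-1}$. Moreover $b=1+b'$, where $b'$ counts the blocked vertices in $U\setminus\{w\}$. Since

$$(k+1)(N-k)=i(N-i+1)\ge\tfrac12(i+1)(N-i+1),$$

Lemma 3.2(b) bounds the contribution of this pair by $\sqrt2(\pi+3)<9$. There are $j|F[U]|$ pairs.

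(c) Since $k+1\le N$ and $N-k+1\le2(N-k)$,

$$\frac{\lambda(W)\phi_F(W)^2}{\beta_\emptyset(W)}\le b\cdot\lambda(W)\phi_F(W)\sqrt{\frac{2N}{N-k}}.$$

Again replace $b$ by a sum over pairs and fix $(e,w)$. Choose a $j$-set $S\subseteq e\setminus\{w\}$, and run the chain in $U$ from $S$. By Lemma 3.2(a), the pair contributes at most the expectation of $\sqrt{2N/(N-\kappa)}$ restricted to the event $w\notin W_\kappa$. The step $\ell$ at which $w$ is added is uniform on $\{1,\dots,N\}$, and on this event $\kappa\le\ell-1$. So the contribution is at most $\frac1N\sum_{i=1}^N\sqrt{2N/i}\le2\sqrt2<3$. □

Write $H_j$ for the set of edges of $H$ of size $j$. If $h$ is a function on $j$-sets and $F$ is a family of $j$-sets, write $h(F)=\sum_{S\in F}h(S)$. The next lemma carries out Steps 2 and 3.

**Lemma 3.4.** *Fix $U$, $j$ and $h:\binom{[n]}j\to[0,1]$. Consider the hypergraphs on $[n]$ that have no edge of size less than $j$ inside $U$. There are vectors $u_{H,W},v_{H,W}$, satisfying condition 1 of Lemma 3.1, such that for all such $H$ and $H'$,*

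$$\sum_W\langle u_{H,W},v_{H',W}\rangle=\frac{h\big(H'_j[U]\setminus H_j\big)}{|H_j\triangle H'_j|},\tag{1}$$

*where the right side is read as 0 if $H_j=H'_j$, and*

$$\sum_W\|u_{H,W}\|^2\le4+72\sum_{e\in H[U]}|e|,\qquad\sum_W\|v_{H,W}\|^2\le64\,h(H_j[U]).\tag{2}$$

*Proof.* For $0<y<1$, keep each edge of $H_j$ independently with probability $1-y^2$. Let $P^H_y$ be the distribution of the resulting hypergraph $R$, so that

$$P_y^H(R)=(1-y^2)^{|R|}\,y^{2|H_j\setminus R|}\qquad(R\subseteq H_j),$$

and $P^H_y(R)=0$ for other $R$. With $D=|H_j\triangle H'_j|$, the binomial theorem gives

$$\sum_R\sqrt{P_y^H(R)P_y^{H'}(R)}=y^D\sum_{R\subseteq H_j\cap H_j'}(1-y^2)^{|R|}y^{2(|H_j\cap H'_j|-|R|)}=y^{D}.\tag{3}$$

Our vectors are functions of $y\in(0,1)$ and of a $j$-uniform hypergraph $R$ on $[n]$. The inner product is $\langle f,g\rangle=\int_0^1\sum_Rf(y,R)g(y,R)\,dy$. For $W\subseteq U$ with $|W|\ge j$, put

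$$u_{H,W}(y,R)=\phi_H(W)\sqrt{\frac{\lambda(W)\,P_y^H(R)}{(1-y)^{1/4}\,\beta_R(W)}},$$

$$v_{H,W}(y,R)=\frac{h(H_j[W])}{y}\sqrt{\lambda(W)\,P^H_y(R)\,(1-y)^{1/4}\,\beta_R(W)}.$$

The first formula is used when $W$ is $H$-independent and $R\subseteq H_j$, in which case $\beta_R(W)>0$. Otherwise $u_{H,W}(y,R)=0$. For all remaining sets $W$, both vectors are zero. Condition 1 of Lemma 3.1 is clear.

*The inner products.* If $D=0$, then for each $W$ at least one of $u_{H,W}$ and $v_{H',W}$ vanishes. If $D\ge1$, then (3) gives

$$\langle u_{H,W},v_{H',W}\rangle=\lambda(W)\phi_H(W)\,h(H'_j[W])\int_0^1y^{D-1}dy.$$

Summing over $W$, we obtain

$$\frac1D\sum_{S\in H'_j[U]}h(S)\sum_{W\supseteq S}\lambda(W)\phi_H(W).$$

If $S\in H_j$, the inner sum is 0. Otherwise $S$ is $H$-independent, because $H$ has no smaller edge in $U$, and the inner sum is 1 by Lemma 3.3(a). This proves (1).

*The norm of $u$.* Let $W\ne U$ be $H$-independent and put $b=b_{H_j}(W)$. For each vertex $w$ blocked by $H_j$, choose an edge $e\in H_j$ with $e\setminus W=\{w\}$. These $b$ edges are distinct. So for $R\sim P^H_y$ we have $b_R(W)\ge X$, where $X$ is binomial with parameters $b$ and $x=1-y^2\ge1-y$. Since

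$$\mathbb E\frac1{1+X}=\frac{1-(1-x)^{b+1}}{x(1+b)}\le\frac1{(1-y)(1+b)},$$

Jensen's inequality gives

$$\mathbb E\frac1{\beta_R(W)}\le\frac{(1-y)^{-1/2}}{\beta_{H_j}(W)}.$$

This also holds if $W=U$ is $H$-independent. As $\int_0^1(1-y)^{-3/4}dy=4$, it follows that

$$\sum_W\|u_{H,W}\|^2\le4\sum_{W\ H\text{-independent}}\frac{\lambda(W)\phi_H(W)^2}{\beta_{H_j}(W)}.$$

The set $W=U$ contributes at most 1 to the last sum. Let $H_{>j}$ consist of the edges of size greater than $j$. For the other sets we have $\phi_H\le\phi_{H_j}+\phi_{H_{>j}}$ and $\beta_{H_j}\ge\beta_\emptyset$, so

$$\frac{\phi_H^2}{\beta_{H_j}}\le\frac{2\phi_{H_j}^2}{\beta_{H_j}}+\frac{2\phi_{H_{>j}}^2}{\beta_\emptyset}.$$

By Lemma 3.3(b) and (c), the sum is at most $1+18\sum_{e\in H[U]}|e|$. This proves the first bound in (2).

*The norm of $v$.* We compare the sample $R$ with a sparser one, in the spirit of Clarkson and Shor [9]. Fix $y$. We can write $R=R_1\cup R_2$, where $R_1$ and $R_2$ are independent and each keeps every edge of $H_j$ with probability $1-y$. A vertex blocked by $R$ is blocked by $R_1$ or by $R_2$. Hence

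$$\beta_R(W)\le\beta_{R_1}(W)\,\mathbf 1_{\{R_2[W]=\emptyset\}}+\beta_{R_2}(W)\,\mathbf 1_{\{R_1[W]=\emptyset\}}.$$

With $J=|H_j[W]|$, this gives $\mathbb E\beta_R(W)\le2y^J\,\mathbb E\beta_{R_1}(W)$. We also have $h(H_j[W])\le J$ and $Jy^{J-1}\le\sum_{i<J}y^i\le1/(1-y)$. Therefore

$$\begin{aligned}
\sum_W\lambda(W)\frac{h(H_j[W])^2}{y^2}\,\mathbb E\beta_R(W)
&\le\frac2{y(1-y)}\sum_W\lambda(W)\,h(H_j[W])\,\mathbb E\beta_{R_1}(W)\\
&=\frac2{y(1-y)}\sum_{S\in H_j[U]}h(S)\;\mathbb E\sum_{W\supseteq S}\lambda(W)\beta_{R_1}(W).
\end{aligned}$$

The innermost sum is 0 if $S\in R_1$. If $S\notin R_1$, which has probability $y$, it is at most 8 by Lemma 3.3(a). So the whole expression is at most $16\,h(H_j[U])/(1-y)$. Multiplying by $(1-y)^{1/4}$ and integrating over $y$ proves the second bound in (2). □

**Theorem 3.5.** *For all $n\ge r\ge1$ and $m\ge1$, the class $\mathcal G(n,m,r,r)$ can be learned with $O(m\sqrt r)$ quantum queries. The implied constant is absolute.*

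*Proof.* Apply Lemma 3.4 with $U=[n]$, $j=r$ and $h\equiv1$. By (1), the sum in condition 2 of Lemma 3.1 equals

$$\frac{|H'\setminus H|+|H\setminus H'|}{|H\triangle H'|}=1.$$

By (2), condition 3 holds with $A=76rm$ and $B=64m$. □

The algorithm of [8] does not need to know the number of edges. The following procedure has the same feature. In it, $\lambda$, $\phi$ and $\beta$ are taken with $U=[n]$ and $j=r$.

---

**Algorithm 1** LEARN-WITH-UNKNOWN-SIZE

**for** $i=1,2,\dots$ **do**

**Step 1.** Run the algorithm of Theorem 3.5 for $2^i$ edges, with its error reduced to $1/4$ by majority vote. Let $K$ be the output. If $K\notin\mathcal G(n,2^i,r,r)$, go to the next $i$.

**Step 2.** Query each edge of $K$. If some answer is 0, go to the next $i$.

**Step 3.** If $K$ contains every $r$-set, output $K$ and stop. Otherwise give each $K$-independent set $W$ with $|W|\ge r$ probability proportional to $\lambda(W)\phi_K(W)^2/\beta_K(W)$. Search this distribution for a set with $Q_H(W)=1$, using $i+2$ independent runs of amplitude amplification with $O(\sqrt{2^ir})$ queries each. If no such set is found, output $K$ and stop.

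**end for**

---

**Corollary 3.6.** *Given only $n$ and $r$, Algorithm 1 identifies any $r$-uniform hypergraph $H$ with probability at least $3/4$. Its expected number of quantum queries is $O((|H|+1)\sqrt r)$.*

*Proof.* A hypergraph $K$ that reaches Step 3 is contained in $H$. If $K=H$, it is always accepted. Suppose instead that there is an edge $S\in H\setminus K$. By Lemma 3.3(a) and the Cauchy–Schwarz inequality,

$$1=\Big(\sum_{W\supseteq S}\lambda(W)\phi_K(W)\Big)^2\le8\sum_{W\supseteq S}\frac{\lambda(W)\phi_K(W)^2}{\beta_K(W)},$$

where the sums run over $K$-independent sets. By Lemma 3.3(b), the total weight in Step 3 is at most $1+9r2^i$. So the random set contains $S$ with probability at least $\varepsilon=1/(80r2^i)$.

Amplitude amplification [7] with $O(\varepsilon^{-1/2})$ queries then finds a positive set with probability at least $1/2$. Hence the probability of ever giving a wrong output is at most $\sum_{i\ge1}2^{-i-2}=1/4$.

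Round $i$ costs $O(2^i\sqrt r)$ queries. Once $2^i\ge|H|$, each round stops the algorithm with probability at least $3/4$. From that point on, the expected costs of the rounds are bounded by a geometric series of ratio $1/2$. □

## 4. Learning a non-uniform hypergraph

When edges of several sizes are present, we distinguish two hypergraphs at the smallest size $j$ at which they differ. Their common smaller edges form a hypergraph $G$, and Lemma 3.4 applies inside every $G$-independent set. We therefore need to cover the $G$-independent $j$-sets by $G$-independent sets, without covering any of them too often.

The exponent $1+d/2$ in the next lemma is that of Angluin and Chen [4]. The separate treatment of vertices of high degree follows Abasi, Bshouty and Mazzawi [1].

**Lemma 4.1.** *Let $d,m\ge1$ and $j\le n$. Let $G$ be a hypergraph on $[n]$ with at most $m$ edges, all nonempty and of size between $j-d$ and $j-1$. There are weights $a(U)\ge0$ on the $G$-independent sets such that*

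$$\sum_Ua(U)=O_d\big(j\,m^{1+d/2}\big),$$

*and such that for every $G$-independent $j$-set $S$, the coverage $c(S)=\sum_{U\supseteq S}a(U)$ satisfies*

$$1\le c(S)\le6\sqrt m.$$

*Proof.* We use the notation of Section 3 with ground set $[n]$, so $N=n-j$. Put $p=1/(4(d+2)\sqrt m)$. Call an independent $j$-set $S$ *light* if $b_G(S)\le\sqrt m$, and *heavy* otherwise. We construct one system of weights for each kind.

*First system.* Let $k_0=\lfloor pN\rfloor$. Give weight $\lambda(W)\phi_G(W)$ to each set $W$ with $|W|\ge j+k_0$. By Lemma 3.2(a), the coverage of $S$ is the probability that $W_{k_0}$ is independent in the chain from $S$. In particular it is at most 1.

Any given $i$ vertices outside $S$ lie in $W_{k_0}$ with probability at most $p^i$. If $W_{k_0}$ is not independent, then it contains a vertex blocked for $S$ or an edge with at least two vertices outside $S$. So a light set has coverage at least $1-\sqrt m\,p-mp^2\ge1/2$.

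To bound the total weight, note that $W=[n]$ contributes at most 1. For the other sets, bound $b_G(W)$ by the number of pairs $(e,w)$ with $e\setminus W=\{w\}$. A pair with $|e|=j-\delta$, where $1\le\delta\le d$, contributes at most

$$\sum_{k=k_0}^{N-1}\frac{\binom{N+\delta}{k+\delta+1}}{(N-k)\binom Nk}
=\sum_{k=k_0}^{N-1}\frac{(N+1)\cdots(N+\delta)}{(k+1)\cdots(k+\delta+1)}
\le\frac1\delta\prod_{i=1}^{\delta}\frac{N+i}{k_0+i}\le\Big(\frac2p\Big)^{d}.$$

Here the sum telescopes, and $(N+i)/(k_0+i)\le(N+1)/(k_0+1)\le2/p$. The total weight is thus at most $1+jm(2/p)^d=O_d(jm^{1+d/2})$.

*Second system.* For each pair $(e,w)$ with $w\in e\in G$, put $A=e\setminus\{w\}$ and proceed as follows. Let $Z$ be the set of vertices outside $A$ that lie in at least $\sqrt m$ edges $f\in G$ with $|f\setminus A|\le d+2$. Then $|Z|\le(d+2)\sqrt m$, so $(1+p)^{|Z|}\le2$.

Take each $B\subseteq Z$ for which $T=A\cup B$ is independent and $|T|\le j$. Form a random set $Y$ by adding to $T$, independently with probability $p$, each vertex outside $A\cup Z$ that is not blocked for $T$. To the weight of each independent set $U$, add

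$$m^{-1/2}\,p^{|T|-j}\,\Pr(Y=U).$$

Since $|A|\ge j-d-1$, one pair contributes total weight at most $m^{-1/2}p^{-d-1}(1+p)^{|Z|}$. There are at most $jm$ pairs, so the total weight is $O_d(jm^{1+d/2})$.

Next we bound the coverage of a $j$-set $S$ from above. An independent outcome $Y$ can contain $S$ only if $w\notin S$ and $B\supseteq S\cap Z$. Also $\Pr(Y\supseteq S)\le p^{|S\setminus T|}$. When $w\notin S$,

$$p^{|T|-j}\,p^{|S\setminus T|}=p^{|T\setminus S|}=p^{|e\setminus S|-1}\,p^{|B\setminus S|}.$$

Sum this over $B\supseteq S\cap Z$, over $w\in e\setminus S$ and over $e$. Since $ip^{i-1}\le1$ for all $i\ge0$, the coverage is at most

$$2m^{-1/2}\sum_{e\in G}|e\setminus S|\,p^{|e\setminus S|-1}\le2\sqrt m.$$

Now let $S$ be heavy. More than $\sqrt m$ pairs satisfy $e\setminus S=\{w\}$. Fix one of them and take $B=S\cap Z$. Then $T\subseteq S$ and $|S\setminus A|\le d+1$. No vertex of $S\setminus T$ lies in $Z$ or is blocked for $T$, so $\Pr(Y\supseteq S)=p^{j-|T|}$. Condition on this event. The edges $f\in G$ are of three kinds.

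- If $|f\setminus S|\ge2$, then $f\subseteq Y$ with probability at most $p^2$.
- If $|f\setminus S|=1$ and $f\cap S\subseteq T$, then the vertex of $f\setminus S$ is blocked for $T$, so $f\not\subseteq Y$.
- If $|f\setminus S|=1$ and $f$ meets $S\setminus T$, then $f\subseteq Y$ with probability at most $p$. Such an edge has $|f\setminus A|\le d+2$. Since $S\setminus T$ avoids $Z$, there are at most $(d+1)\sqrt m$ of them.

So $Y$ is independent with conditional probability at least $1-mp^2-(d+1)\sqrt m\,p\ge1/2$. The pair therefore gives $S$ coverage at least $m^{-1/2}/2$, and all the pairs together give at least $1/2$.

Adding the two systems and doubling all weights proves the lemma. □

**Theorem 4.2.** *Let $1\le q\le r\le n$, $m\ge1$ and $d=r-q$. The class $\mathcal G(n,m,q,r)$ can be learned with $O_d(\sqrt r\,m^{1+d/4})$ quantum queries. In particular, for fixed $2\le q\le r$ and $n>rm$, its quantum query complexity is $\Theta(m^{1+(r-q)/4})$.*

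*Proof.* By Theorem 3.5 we may assume that $d\ge1$. Write $H_{<j}$ for the set of edges of $H$ of size less than $j$.

For each $j\in\{q,\dots,r\}$ and each possible value $G$ of $H_{<j}$, fix weights $a$ and coverage $c$ as in Lemma 4.1. Put $h(S)=1/c(S)$ for the $G$-independent $j$-sets $S$, and $h(S)=0$ for the others. Then $0\le h\le1$. If $H_{<j}=G$, then every $S\in H_j$ is $G$-independent, because no edge of $H$ contains another. Hence

$$\sum_{U\supseteq S}a(U)\,h(S)=1\qquad(S\in H_j).\tag{4}$$

For each $G$-independent set $U$ with $|U|\ge j$, Lemma 3.4 applies to all $H$ with $H_{<j}=G$. Define $u_{H,W}$ and $v_{H,W}$ as orthogonal direct sums over the triples $(j,G,U)$. If $H_{<j}=G$, the component is $\sqrt{a(U)}$ times the corresponding vector of Lemma 3.4. Otherwise it is zero. Condition 1 of Lemma 3.1 holds in each component.

Let $H\ne H'$, and let $j$ be the smallest size with $H_j\ne H'_j$. Components of a smaller size contribute 0 to $\sum_W\langle u_{H,W},v_{H',W}\rangle$, by (1). Components of a larger size also contribute 0, because there $H$ and $H'$ use different hypergraphs $G$. By (1) and (4),

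$$\sum_W\langle u_{H,W},v_{H',W}\rangle=\sum_Ua(U)\,\frac{h(H'_j[U]\setminus H_j)}{|H_j\triangle H'_j|}=\frac{|H'_j\setminus H_j|}{|H_j\triangle H'_j|}.$$

Adding the same identity with $H$ and $H'$ exchanged gives condition 2.

By (2) and (4),

$$\sum_W\|v_{H,W}\|^2\le64\sum_j|H_j|\le64m.$$

For the other norm, fix $j$ and take $G=H_{<j}$. An edge of $H$ inside a $G$-independent set has at least $j$ vertices. By Lemma 4.1, applied to one of its $j$-subsets, the sets $U$ containing it have total weight at most $6\sqrt m$. So by (2), the components of size $j$ contribute at most

$$\sum_Ua(U)\big(4+72r|H[U]|\big)\le O_d\big(rm^{1+d/2}\big)+432\,rm^{3/2}=O_d\big(rm^{1+d/2}\big)$$

to $\sum_W\|u_{H,W}\|^2$. There are $d+1$ values of $j$. Lemma 3.1 now gives the upper bound, and the last assertion follows from Theorem 2.4. □

## 5. Concluding Remark

For $r\ge2$ and $n>rm$, an $r$-uniform hypergraph costs $\Theta(\sqrt r)$ quantum queries per edge in the worst case. Up to a constant factor, this is the cost of finding an edge that is known to be the only one.

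Chang, Fu and Shih [8] ended by comparing the uniform class with the class whose edge sizes range from 2 to $r$. In the quantum model, both complexities are now known for fixed $r\ge2$, at most $m$ edges and $n>rm$. They are $\Theta(m)$ and $\Theta(m^{(r+2)/4})$. Each unit by which the range of edge sizes is widened costs a factor $m^{1/4}$.

Two questions remain. First, our algorithms come from the adversary bound, and we do not know whether the same query bounds can be reached with polynomially many gates. Second, when $d=r-q\ge1$ is fixed and both $r$ and $m$ grow, there is a gap between the lower bound $m\sqrt r+m^{1+d/4}$ and the upper bound $\sqrt r\,m^{1+d/4}$.
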